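# THE LANDAU THRESHOLD FOR IDENTIFYING AUTOREGRESSIVE PROCESSES FROM PARTIAL OBSERVATIONS UNDER BAND-LIMITED INTERFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vector autoregressive (VAR) process can be identified from randomly sampled entries at any positive rate, but the usual guarantees on the number of samples grow with the square of the noise level. We determine when band-limited noise, however strong, costs only a constant factor. The setting is a stable Gaussian VAR process of fixed dimension, observed through iid projections that equal the identity with positive probability. The interference is Gaussian. Its spectral density is known and bounded, vanishes on a set of positive measure, and has a range that takes finitely many values. We prove that the asymptotic minimax cost is bounded in the interference power $R$ if and only if, in every nonzero spatial subspace, the sampling rate exceeds the Landau rate of the interference. For multiband interference, accuracy $\epsilon$ takes $\Theta(\epsilon^{-2}+\log R)$ samples above this threshold. Below it, the cost is a power of $R$ whose exponent is proportional, up to constant factors, to the rate deficit. The proofs rest on an exact formula for the degrees of freedom that random sampling misses. In particular, Bernoulli sampling achieves the Landau rate for reconstruction on every fixed measurable spectrum.

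***Index Terms*—** system identification, autoregressive processes, missing data, Landau rate, minimax estimation

## 1. INTRODUCTION

VAR models are a standard description of multivariate measurements in econometrics, neuroscience and sensor networks. The state $x_t\in\mathbf R^n$ evolves as

$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,Q_w),\tag{1}$$

and the task is to estimate the transition matrix $A$ from a record of length $T$.

Records often have two defects. Entries are missing, and those that remain contain a strong disturbance confined to part of the spectrum, such as drift, hum or a neighbouring transmitter. Either defect alone has a simple remedy. With complete data, the disturbance can be filtered out. With missing data, Rao, Javidi, Eldar and Goldsmith [1] reweight the empirical covariances. Their method works at every sampling rate $\rho>0$, so no Nyquist-type condition appears.

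The two remedies conflict. Gaps spread the disturbance over all frequencies, and the sample bound of [1] grows with the square of the noise level. We ask when this loss can be avoided and when it is inherent in the data.

### 1.1. Contribution

Let $P_t$ be the projection observed at time $t$. Let $\mathcal E(\omega)\subseteq\mathbf C^n$ be the subspace occupied by the interference at frequency $\omega$. For a subspace $L\subseteq\mathbf C^n$, define

$$g(L)=\mathbb E\dim(P_0L)-\int_{-\pi}^{\pi}\dim\big(L\cap\mathcal E(\omega)\big)\frac{d\omega}{2\pi},\qquad \mu=\min_{L\ne\{0\}}g(L).\tag{2}$$

The first term is the sampling rate in $L$, and the second is the Landau rate of the interference in $L$. We call $\mu$ the *Landau margin*.

We work with a Gaussian model of fixed dimension and known noise statistics. The projections are iid and equal the identity with positive probability. The field $\mathcal E$ takes finitely many values and is zero on a set of positive measure. Our results are as follows.

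- We compute the dimension per unit time of the interference signals that the samples miss (Theorem 1). The interference can be reconstructed from its own noiseless samples exactly when $\mu\ge0$.
- The asymptotic cost of identification is bounded in the interference power $R$ exactly when $\mu>0$ (Theorem 2).
- For multiband interference, $\mu>0$ gives sample complexity $\Theta(\epsilon^{-2}+\log R)$. The asymptotic cost is unbounded but $R^{o(1)}$ when $\mu=0$, and it is $R^{\Theta(|\mu|)}$ when $\mu<0$ (Theorems 3 and 4).

Thus identification has no minimal rate at a fixed noise level, but identification that is insensitive to the noise level has the same critical rate as reconstruction.

### 1.2. Related Work

Reweighting for missing observations goes back to Parzen [2]. After [1], guarantees for partially observed VAR processes were obtained under sparsity [3] and convex constraints [4]. Dalle and De Castro [5] proved nearly matching minimax bounds with white observation noise. Power spectrum recovery at reduced rates is studied in [6]. These works do not determine how the optimal error depends on the power of band-limited noise.

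Landau [7] proved the necessary density condition for stable sampling, and [8] gives necessary conditions for several channels. For a single band, recovery from irregular samples above the Nyquist rate is classical [9]. For general spectra, completeness at the Landau rate is known for specially constructed sets [10, 11] and for a determinantal process adapted to the spectrum [12]. Random periodic patterns give stable sampling with logarithmic oversampling [13]. Here the pattern consists of independent losses and cannot be designed.

The scalar case of Theorem 1 agrees with what free-probability treatments of erasure channels suggest [14]. We do not use freeness, and randomly sampled low-pass frames are much worse conditioned than freeness predicts [15]. Power laws for their small eigenvalues were observed numerically in [16]. To our knowledge, the subspace formula and the identification threshold are new.

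The form of Theorem 1 resembles the subspace formula for noncommutative rank [17]. We use von Neumann dimension [18], classical sinc-power multipliers, and maximal-volume submatrices [19].

Section 2 describes the problem. Section 3 gives the sampling theorem, Section 4 applies it to identification, and Section 5 discusses extensions. Proofs are in the Appendix.

**Notation.** Integrals over frequency and measures $|E|$ are normalized by $2\pi$. We write $[T]=\{1,\dots,T\}$, $\mathcal H=\ell^2(\mathbf Z;\mathbf C^n)$ and $\hat c(\omega)=\sum_tc_te^{-i\omega t}$. For a field of subspaces $\mathcal F$, set
$$\mathcal H(\mathcal F)=\{c\in\mathcal H:\hat c(\omega)\in\mathcal F(\omega)\text{ a.e.}\}.$$
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The unit impulse at time $t$ is $\delta_t$. Constants $c,C>0$ may depend on the fixed model, including $n$, but never on $R$ or $T$.

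## 2. PROBLEM DESCRIPTION

The process (1) is stationary. Its parameter $\theta=(A,Q_w)$ lies in
$$\Theta=\{\|A\|\le\sigma_{\max},\ \tfrac12I\preceq Q_w\preceq2I\},\qquad 0<\sigma_{\max}<1.$$
For $t\in[T]$ we observe $P_t$ and
$$z_t=P_t(x_t+v_t).$$
The noise $v$ is a real, centred, stationary Gaussian process with spectral density $Q_v+R\varphi(\omega)$. Here $Q_v\succeq0$ is fixed, $R\ge1$, and $0\preceq\varphi\preceq I$. The component with density $R\varphi$ is the *interference*, and $\mathcal E(\omega)=\operatorname{range}\varphi(\omega)$.

We assume the following.

1. The $P_t$ are iid orthogonal projections on $\mathbf R^n$, with $p_*=\mathbb P(P_t=I)>0$.
2. The field $\mathcal E$ takes finitely many values.
3. The clean set $G=\{\omega:\varphi(\omega)=0\}$ has positive measure.
4. The processes $x,v,P$ are independent, and $Q_v,R,\varphi$ are known.

Assumption 1 covers the first three scenarios of [1]. **Scenario 1:** entries are seen independently with probability $\rho$. **Scenario 2:** sensor $i$ has its own rate $\rho_i>0$. **Scenario 3:** the whole vector is seen with probability $\rho$. Unobserved multiplicative gains are not covered.

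Assumption 2 covers finitely many independent sources with fixed loading vectors and arbitrary bounded spectra. It also covers any $\varphi$ that is nonsingular on a measurable set and zero elsewhere.

The interference is *multiband* if it is nonzero and the circle can be cut into $b$ arcs, on the interior of each of which $\varphi$ is continuous and $\mathcal E$ is constant.

We study the minimax risk
$$\mathcal M(T,R)=\inf_{\hat A}\sup_{\theta\in\Theta}\mathbb E\|\hat A-A\|_F^2.$$
The minimum in (2) is attained, because $g$ is lower semicontinuous on each Grassmannian.

## 3. RANDOM SAMPLING AT THE LANDAU RATE

Call a random operator on $\mathcal H$ *covariant* if it is a uniformly bounded measurable function of $(P_t)$ and shifting $(P_t)$ conjugates it by the shift. Set $\tau(X)=\mathbb E\operatorname{Tr}X_{00}$, where $X_{00}$ is the block at time zero. For a closed subspace $\mathcal V$ with covariant projection, let $\operatorname{Dim}\mathcal V$ be $\tau$ of that projection. This is its dimension per unit time. It vanishes exactly when $\mathcal V=\{0\}$ almost surely.

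The next theorem does not need Assumptions 1 and 3.

**Theorem 1.** *Let $(P_t)$ be a stationary sequence of orthogonal projections whose tail field $\bigcap_N\sigma(P_t:|t|>N)$ is trivial. Let $\mathcal F$ be a measurable field of subspaces taking finitely many values. Then*
$$\operatorname{Dim}\{c\in\mathcal H(\mathcal F):P_tc_t=0\ \forall t\}
=\max_{U\subseteq\mathbf C^n}\Big[\int\dim(\mathcal F\cap U)-\mathbb E\dim(P_0U)\Big].\tag{3}$$

Each subspace $U$ gives a count of unknowns minus equations. The theorem says that these counts are the only obstructions to recovery. Aliasing between different bands, which matters for periodic sampling, causes no further loss.

**Corollary 1.** *Under Assumption 2 and the sampling hypothesis of Theorem 1, the interference is almost surely recoverable in mean square from its noiseless projections at all times if and only if $\mu\ge0$.*

*In particular, fix a measurable $E\subseteq[-\pi,\pi]$, and let $S$ contain each integer independently with probability $\rho$. Then $\{e^{it\omega}\}_{t\in S}$ is almost surely complete in $L^2(E)$ if and only if $\rho\ge|E|$.*

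## 4. ESTIMATION OF THE TRANSITION MATRIX

### 4.1. General Case

Let $\Phi$ be the convolution operator with symbol $\varphi$. Let $\Gamma_\theta$ and $\Gamma_v=Q_v+R\Phi$ be the covariance operators of $x$ and $v$. For $J\subseteq\mathbf Z$, let $P_J$ act as $P_t$ at times $t\in J$ and as zero elsewhere. Define

$$W_J=P_J(I+RP_J\Phi P_J)^{-1}P_J.\tag{4}$$

We abbreviate $P=P_{\mathbf Z}$, $W=W_{\mathbf Z}$ and $W_T=W_{[T]}$. These weights favour the combinations of observed samples that cancel the interference. With $z$ the stacked observations, the estimator is

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\big\|W_T^{1/2}(zz^\intercal-\Gamma_v-\Gamma_\theta)W_T^{1/2}\big\|_F.\tag{5}$$

**Theorem 2.** *Suppose Assumptions 1–4 hold.*

*(a) If $\mu>0$, then*
$$\sup_{R\ge1}\ \limsup_{T\to\infty}\ T\,\mathcal M(T,R)<\infty,$$
*and the estimator (5) achieves such a bound.*

*(b) If $\mu\le0$, there is a function $\lambda(R)\to0$ such that $\mathcal M(T,R)\ge c\min\{1,1/(T\lambda(R))\}$ for all $T$ and $R$. In particular,*
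$$\lim_{R\to\infty}\ \liminf_{T\to\infty}\ T\,\mathcal M(T,R)=\infty.$$

Two examples illustrate the condition.

*Interference in every direction.* Suppose $\varphi$ is nonsingular on $E$ and zero elsewhere. In Scenario 2, $\mathbb E\dim(P_0L)\ge(\min_i\rho_i)\dim L$, with equality on a coordinate axis. The condition is therefore $\min_i\rho_i>|E|$. Fast sensors cannot compensate for a slow one.

*One source.* Suppose a single source occupies $E$ and reaches $d$ sensors. The condition is $1-(1-\rho)^d>|E|$ in Scenario 1, and $\rho>|E|$ in Scenario 3. For $d\ge2$, independent losses therefore have a lower threshold than simultaneous losses, although they provide fewer simultaneously observed pairs.

### 4.2. Multiband Interference

#### 4.2.1. Above the Threshold

**Theorem 3.** *Suppose Assumptions 1–4 hold, the interference is multiband, and $\mu>0$. Then*
$$\frac cT\le\mathcal M(T,R)\le\frac CT\quad\text{for }T\ge C\log(2R),$$
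*and $\mathcal M(T,R)\ge c$ for $T\le c\log R$. The upper bound is also achieved by an estimator that knows $Q_v$, $R$ and $\mathcal E$, but not $\varphi$.*

For small $\epsilon$, mean squared error $\epsilon^2$ therefore takes $\Theta(\epsilon^{-2}+\log R)$ samples. The multiplicative factor $R^2$ is replaced by an additive logarithm.

#### 4.2.2. At and Below the Threshold

**Theorem 4.** *Suppose Assumptions 1–4 hold, the interference is multiband, and $\mu\le0$. There is $c_1>0$, depending only on $n$ and the arcs, such that*
$$\mathcal M(T,R)\ge c\min\Big\{1,\frac{R^{c_1|\mu|}}T\Big\}\quad\text{for all }T,R.$$
*Moreover, for every $\gamma>320\,nb\,|\mu|/(p_*|G|^2)$,*
$$\limsup_{T\to\infty}T\,\mathcal M(T,R)\le C_\gamma R^{\min(2,\gamma)}.$$

Any rate deficit forces a polynomial cost on every estimator. For fixed interference and $p_*$ bounded below, the exponent vanishes linearly at the threshold.

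## 5. EXTENSIONS TO GENERAL MODELS

Theorems 2–4 also hold for the coefficients of a VAR($p$) process. Take $\Theta$ to be any compact set of stable order-$p$ models with $Q_w\succ0$ that contains the class of Section 2. The lower bounds are inherited.

The upper bounds use the model only through (9) below, now with lags $0,\dots,p$. Its first inequality holds because powers of the companion matrices decay geometrically, uniformly on $\Theta$. The second follows from the Yule–Walker equations, whose block Toeplitz matrix is uniformly positive definite.

Neither structural hypothesis of Theorem 1 can simply be removed.

- *The tail condition.* Take $n=1$, and observe either all even or all odd times, with equal probability. If $E=E+\pi$, the left side of (3) is $|E|/2$, while the right side is $(|E|-\frac12)_+$.
- *Finitely many values.* Take $\mathcal F(\omega)=\operatorname{span}(1,e^{i\omega})$ in Scenario 3. Then $c_t=(u_t,u_{t+1})$, and the two sides are $(1-\rho)^2$ and $(1-2\rho)_+$.

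## 6. CONCLUSION

Under the assumptions of Section 2, the sign of the Landau margin decides whether strong interference costs more than a constant factor in identification. For multiband interference, the size of a negative margin determines the exponent of that cost up to constant factors. We have not determined the exact exponent or the best dependence on $n$. Interference whose spatial subspace varies continuously with frequency also remains open.

## APPENDIX: PROOFS

### A. Preliminaries

Stationarity gives $\tau(X^*X)=\tau(XX^*)$, so $\tau$ is a faithful trace on covariant operators. Polar decomposition gives the rank–nullity identity

$$\operatorname{Dim}\mathcal V=\operatorname{Dim}(\mathcal V\cap\ker X)+\operatorname{Dim}\overline{X\mathcal V}.\tag{6}$$

Nested covariant subspaces of equal dimension coincide almost surely. Also,
$$\operatorname{Dim}\mathcal H(\mathcal F)=\int\dim\mathcal F,\qquad \operatorname{Dim}\bigoplus_tP_tU=\mathbb E\dim(P_0U).$$

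The weights (4) satisfy the ridge regression identity

$$\langle y,W_Jy\rangle=\min_{h\in\mathcal H}\Big\{\|P_J(y-\Phi^{1/2}h)\|^2+\|h\|^2/R\Big\}.\tag{7}$$

Hence $0\preceq W_J\preceq W\preceq I$. By (4), $W_J\to W$ strongly as $J\uparrow\mathbf Z$. As $R\to\infty$, the operator $W$ decreases strongly to the projection $Z$ onto
$$\mathcal Z=\{c\in\mathcal H(\mathcal E^\perp):Pc=c\}.$$

**Lemma 1.** *Let $0<\eta<\pi$, $K=\lfloor\eta M/e\rfloor\ge8$, and let $F$ be a set of nonzero integers in $[-M,M]$. Suppose*
$$H:=\sum_{j\in F}\log(1+M/|j|)\le K/2.$$
*Then there is a scalar sequence $m$ with spectrum in $[-\eta,\eta]$ such that $m_0=1$, $m$ vanishes on $F$, and*
$$|m_s|\le e^H\quad(|s|\le M),\qquad |m_s|\le e^{-K/2}(M/s)^2\quad(|s|>M).$$

*Proof.* Take
$$m_s=\Big(\frac{\sin(\eta s/K)}{\eta s/K}\Big)^K\prod_{j\in F}(1-s/j).$$
We have $\#F\le H/\log2\le K-2$. For $|s|>M$, the two factors are bounded by $e^{-K}(M/|s|)^K$ and $e^H(|s|/M)^{\#F}$. For $|s|\le M$, they are bounded by $1$ and $e^H$. The spectral claim follows from the Paley–Wiener theorem. ∎

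For fixed $F$ and $\eta$, the hypotheses hold for all large $M$.

### B. Proof of Theorem 1 and Corollary 1

Let $\mathcal V$ be the space in (3). The operator $P$ maps $\mathcal H(\mathcal F\cap U)$ into $\bigoplus_tP_tU$. Thus (6) gives

$$\operatorname{Dim}\big(\mathcal V\cap\ell^2(\mathbf Z;U)\big)\ge\int\dim(\mathcal F\cap U)-\mathbb E\dim(P_0U),\tag{8}$$

which proves one inequality.

For the other, note that replacing $\mathcal F$ by zero on a set $B$ lowers each side of (3) by at most $n|B|$. For the left side, apply (6) to the frequency projection onto $B$. By approximation in measure, we may therefore assume that $\mathcal F$ is constant on each of finitely many arcs.

Let $\mathcal V_*$ consist of those $c\in\mathcal H(\mathcal F)$ with $P_sc_s=0$ for all but finitely many $s$. Put
$$U_t=\{c_t:c\in\mathcal V_*\}.$$
This subspace is the increasing union over $N$ of the subspaces obtained by imposing the constraints only for $|s|>N$. It is therefore tail measurable, and hence deterministic. By stationarity it is the same subspace $U$ for every $t$. In particular,
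$$\mathcal V\subseteq\mathcal V_*\subseteq\mathcal H(\mathcal F\cap U).$$

Fix $\eta>0$. Let $\mathcal F_\eta$ equal $U$ within distance $\eta$ of the arc endpoints, and $\mathcal F\cap U$ elsewhere.

Given $t$ and $u\in U$, choose $c\in\mathcal V_*$ with $c_t=u$. A translate of Lemma 1 gives a sequence $m$ with spectrum in $[-\eta,\eta]$ that equals one at $t$ and vanishes at every other time with $P_sc_s\ne0$. The pointwise product $mc$ lies in $\mathcal H(\mathcal F_\eta)$, and
$$P(mc)=(P_tu)\,\delta_t.$$
Thus $P\mathcal H(\mathcal F_\eta)$ is dense in $\bigoplus_tP_tU$. By (6),
$$\operatorname{Dim}\mathcal V\le\operatorname{Dim}\big(\mathcal H(\mathcal F_\eta)\cap\ker P\big)=\int\dim\mathcal F_\eta-\mathbb E\dim(P_0U).$$
Letting $\eta\to0$ proves the theorem.

For the corollary, represent the interference, up to scale, as $\Phi^{1/2}$ applied to white noise. Its closed linear span is then identified with $\mathcal H(\mathcal E)$. The orthogonal complement of the samples is $\mathcal H(\mathcal E)\cap\ker(P\Phi^{1/2})$.

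Since $\Phi^{1/2}$ has dense range in $\mathcal H(\mathcal E)$, identity (6) shows that this complement has the same dimension as $\mathcal H(\mathcal E)\cap\ker P$. By Theorem 1, that dimension is $\max(0,-\mu)$. The scalar statement is the case $\varphi=\mathbf 1_E$. ∎

### C. Proof of Theorem 2

**Lemma 2.** *(a) If $\mu\le0$, the matrix $\mathbb EZ_{00}$ is singular.*

*(b) If $\mu>0$, then $\tau(ZDZD)>0$ for every nonzero self-adjoint convolution operator $D$ with real-analytic symbol.*

*Proof.* Apply Theorem 1 to $I-P_t$ and $\mathcal E^\perp$. We have
$$\dim(\mathcal E^\perp\cap L^\perp)=n-\dim\mathcal E-\dim L+\dim(\mathcal E\cap L),$$
$$\dim((I-P_0)L^\perp)=n-\dim L-\operatorname{rank}P_0+\dim(P_0L).$$
The bracket in (3) at $U=L^\perp$ is therefore $g(\mathbf C^n)-g(L)$, and
$$\operatorname{Dim}\mathcal Z=g(\mathbf C^n)-\min(0,\mu).$$

(a) Let $L\ne\{0\}$ attain $\mu$. By (8), the subspace $\mathcal Z\cap\ell^2(\mathbf Z;L^\perp)$ has the full dimension of $\mathcal Z$, so the two coincide. Hence $Z(a\delta_0)=0$ for all $a\in L$.

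(b) Choose $B\subseteq G$ with $0<n|B|<\mu$, and let $\Pi_B$ be the frequency projection onto $B$. Replacing $\mathcal E$ by $\mathbf C^n$ on $B$ keeps the margin positive. It therefore lowers $\operatorname{Dim}\mathcal Z$ by exactly $n|B|$. The new space is $\mathcal Z\cap\ker\Pi_B$, so (6) shows that $\Pi_B\mathcal Z$ is dense in $\Pi_B\mathcal H$.

Let $\mathcal Z_N$ be the space $\mathcal Z$ obtained after setting $P_t=I$ for $|t|\le N$. The space $\mathcal Y=\overline{\bigcup_N\mathcal Z_N}$ is covariant and tail measurable. It is therefore deterministic and shift invariant, and hence invariant under $\Pi_B$. Since it contains $\mathcal Z$, it contains $\Pi_B\mathcal H$.

Suppose $\tau(ZDZD)=0$. Then $ZDZ=0$ almost surely. The event that $P_t=I$ for all $|t|\le N$ has positive probability and is independent of the other projections. Thus the quadratic form of $D$ vanishes on every $\mathcal Z_N$ almost surely, and hence on $\mathcal Y$. The symbol of $D$ then vanishes almost everywhere on $B$, and analyticity gives $D=0$. ∎

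We next relate the weights to the risk. Write $\Sigma^k_\theta=\mathbb Ex_tx_{t+k}^\intercal$. For $k\ge0$,
$$\Sigma^0=\sum_{j\ge0}A^jQ_w(A^\intercal)^j,\qquad\Sigma^k=\Sigma^0(A^\intercal)^k.$$
Conversely, $A^\intercal=(\Sigma^0)^{-1}\Sigma^1$ and $Q_w=\Sigma^0-A\Sigma^0A^\intercal$, with $\Sigma^0\succeq I/2$. Hence, for some $\sigma_1<1$,

$$\|\Sigma^k_\theta-\Sigma^k_{\theta'}\|\le C\sigma_1^{|k|}\|\theta-\theta'\|,\qquad
\|\theta-\theta'\|\le C\sum_{k=0}^1\|\Sigma^k_\theta-\Sigma^k_{\theta'}\|.\tag{9}$$

Let $\mathcal D$ be the operator-norm closure of
$$\{(\Gamma_\theta-\Gamma_{\theta'})/\|\theta-\theta'\|:\theta\ne\theta'\}.$$
By (9), $\mathcal D$ is compact, excludes zero, and consists of operators with analytic symbols. Put $\mathcal I_T(D)=\operatorname{Tr}(W_TDW_TD)$.

**Lemma 3.** *If $\mathbb E\mathcal I_T(D)\ge\iota T$ for all $D\in\mathcal D$, where $\iota>0$, then (5) satisfies*
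$$\sup_\theta\mathbb E\|\hat\theta-\theta\|^2\le\frac C{\iota^2T}+C_\iota e^{-c\iota^2T}.$$

*Proof.* Changing one $P_t$ changes $W_T$ by an operator of rank at most $4n$ and norm at most one. It therefore changes $\mathcal I_T(D)$ by at most $C$. Also,
$$|\mathcal I_T(D)-\mathcal I_T(D')|\le CT\|D-D'\|.$$
McDiarmid's inequality on a finite net gives $\inf_{\mathcal D}\mathcal I_T\ge\iota T/2$, except with probability $C_\iota e^{-c\iota^2T}$.

Condition on the projections. The vector $y=W_T^{1/2}z$ is Gaussian. Its covariance is at most $CI$, because $W_T^{1/2}R\Phi W_T^{1/2}\preceq I$. Define
$$\xi(D)=\operatorname{Tr}\big[(yy^\intercal-\mathbb E[yy^\intercal\mid P])\,W_T^{1/2}DW_T^{1/2}\big].$$
Comparing the objective (5) at $\hat\theta$ and at $\theta$ gives

$$\|\hat\theta-\theta\|\,\inf_{\mathcal D}\mathcal I_T\le2\sup_{\mathcal D}|\xi|.\tag{10}$$

For a convolution operator with a single unit entry at a single lag, the variance formula for Gaussian quadratic forms gives $\mathbb E\xi^2\le CT$. Expand $D$ in these operators. Then (9) and Minkowski's inequality give $\mathbb E\sup_{\mathcal D}\xi^2\le CT$. The claim follows from (10) and the boundedness of $\Theta$. ∎

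The same proof applies with $P_{[T]}$ in place of $W_T$. For large $T$ one can then take $\iota\ge cp_*^2$, by (9), while the covariance of $y$ is at most $CRI$. Thus, for every value of $\mu$,

$$\mathcal M(T,R)\le CR^2/T.\tag{11}$$

**Lemma 4.** *Let $\Lambda_T=\lambda_{\min}\big(\sum_{t\in[T]}\mathbb E(W_T)_{tt}\big)$ and $\lambda(R)=\lambda_{\min}(\mathbb EW_{00})$. Then $\Lambda_T\le T\lambda(R)\le T$, and*
$$\mathcal M(T,R)\ge c\min(1,1/\Lambda_T).$$

*Proof.* The first claim follows from $W_T\preceq W\preceq I$.

Let $a$ be a real unit eigenvector for $\Lambda_T$. Compare the parameters $(0,I)$ and $(\alpha aa^\intercal,I-\alpha^2aa^\intercal)$, where $0<\alpha\le\min(\sigma_{\max},1/8)$. Their covariance operators differ by an operator $D$ with blocks $\alpha^{|k|}aa^\intercal$ at lags $k\ne0$ and zero at lag zero. In particular, $\|D\|\le4\alpha\le1/2$.

Given the projections, the inverse of the null covariance on the observed space is at most $W_T$. Since $u-\log(1+u)\le u^2$ for $|u|\le1/2$, the Kullback–Leibler divergence is at most
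$$\tfrac12\mathbb E\operatorname{Tr}(W_TDW_TD)\le\tfrac12\mathbb E\operatorname{Tr}(W_TD^2)\le8\alpha^2\Lambda_T.$$
Take $\alpha^2=c\min(1,1/\Lambda_T)$ and apply Le Cam's two-point bound. ∎

We can now prove Theorem 2. Stationarity and the strong convergence $W_J\to W$ give

$$\frac1T\mathbb E\mathcal I_T(D)\longrightarrow\tau(WDWD)\ge\tau(ZDZD).\tag{12}$$

The convergence is uniform on $\mathcal D$ by equicontinuity.

If $\mu>0$, Lemma 2(b) and compactness bound the right side below by a positive constant independent of $R$. Lemma 3 then gives (a).

If $\mu\le0$, then $\lambda(R)\to\lambda_{\min}(\mathbb EZ_{00})=0$. Lemma 4 gives (b). ∎

### D. Proof of Theorem 3 and the Upper Bound in Theorem 4

Fix $\varepsilon\in[0,1)$ and $\eta\in(0,1]$. Let $P'_t$ be iid, equal to $I$ with probability $\varepsilon$ and otherwise distributed as $P_t$. Let $\mathcal E'$ equal $\mathbf C^n$ within distance $\eta$ of the arc endpoints, and $\mathcal E$ elsewhere. The margin of this modified model satisfies

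$$\mu'\ge(1-\varepsilon)\mu+\varepsilon|G|-nb\eta/\pi,\tag{13}$$

and its clean set has measure at least $|G|-b\eta/\pi$. We will choose $\varepsilon$ and $\eta$ so that both bounds are positive.

Let $Z'$ be the projection $Z$ of the modified model. By Lemma 2, $\tau(Z'DZ'D)\ge\iota'>0$ on $\mathcal D$.

**Localization.** Put $\ell=\lceil e\pi/\eta\rceil$ and $K=\lfloor N/(4\ell)\rfloor$, so that $K\ge\eta N/40-1$. Let $\chi$ be the indicator of $[N-K(\ell-1)]$ convolved with $K$ uniform distributions on $\{0,\dots,\ell-1\}$. For large $N$:

- $0\le\chi\le1$, and $\chi$ is supported on $[N]$;
- $\chi=1$ on $[N/4,3N/4]$;
- $|\hat\chi(\omega)|\le Ne^{-K}$ for $\eta\le|\omega|\le\pi$.

Set $X=\chi Z'$. Multiplication by the part of $\chi$ with spectrum in $[-\eta,\eta]$ maps $\mathcal H(\mathcal E'^\perp)$ into $\ker\Phi$. Hence $\|\Phi X\|\le Ne^{-K}$.

Let $J\supseteq[N]$. Form $W_J$ using $P'_t$ on $[N]$ and independent projections with the original law elsewhere. Write $\mathbb E'$ for the corresponding expectation. Since $P_JX=X$,

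$$\|X-W_JX\|=\|RW_J\Phi X\|\le RNe^{-K}.\tag{14}$$

This is as small as we wish when $N\ge80\eta^{-1}\log R+N_0$, with $N_0$ independent of $R$.

Consider a block column of $X^*DX=Z'\chi D\chi Z'$ indexed by a time in the middle third of $[N]$. By stationarity and strong convergence, its expected squared Frobenius norm tends to $\tau(Z'DZ'D)$. The convergence is uniform in that time and in $D\in\mathcal D$. Therefore
$$\mathbb E'\|X^*DX\|_F^2\ge\iota'N/4$$
for large $N$.

Define $\Xi(D)=\|\mathbf 1_{[N]}W_JDW_J\mathbf 1_{[N]}\|_F^2$. Since $X$ has rank at most $nN$ and norm at most one, (14) gives
$$\|X^*DX\|_F\le\Xi(D)^{1/2}+C\sqrt N\,RNe^{-K}.$$
After increasing $N_0$, we obtain

$$\mathbb E'\,\Xi(D)\ge\iota'N/16\qquad\text{for all }D\in\mathcal D,\quad N\ge80\eta^{-1}\log R+N_0.\tag{15}$$

**Theorem 3.** Take $\varepsilon=0$, $\eta=\min(\mu,|G|)/(nb)$, $N=T$ and $J=[T]$. Since $\Xi(D)\le\mathcal I_T(D)$, inequality (15) and Lemma 3 give the upper bound.

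If $\varphi$ is unknown, build the weights with the projection onto $\mathcal H(\mathcal E)$ in place of $\Phi$, and with $RT$ in place of $R$. Use $Q_v$ in place of $\Gamma_v$ in (5). Inequality (15) still applies for $T\ge C\log(2R)$, with a larger $C$. The omitted term satisfies $W_T^{1/2}R\Phi W_T^{1/2}\preceq I/T$, so it adds only $O(1)$ to the right side of (10).

The lower bound $c/T$ is in Lemma 4. For the last claim, choose a unit vector $a$ and an interval centred at some $\omega_0$ on which $\varphi\succeq c\,aa^*$. Apply Lemma 1 with the half-width of this interval, $F=\{\pm1,\dots,\pm T\}$ and $M=C_0T$. Its hypothesis holds for large $C_0$, because $H\le2T\log(e(C_0+1))$.

For $t\in[T]$, the sequence $s\mapsto ae^{i\omega_0(s-t)}m_{s-t}$ agrees with $a\delta_t$ on $[T]$. It equals $\Phi^{1/2}h$ for some $h$ with $\|h\|^2\le e^{CT}$. By (7), $\Lambda_T\le Te^{CT}/R$, which is at most one when $T\le c\log R$. ∎

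**Upper bound in Theorem 4.** By (11), we may assume $\gamma<2$. Take
$$\varepsilon=\frac{\gamma p_*|G|}{160\,nb}>\frac{2|\mu|}{|G|},\qquad\eta=\frac{\varepsilon|G|}{nb}.$$
The right side of (13) is positive, as is $|G|-b\eta/\pi$. Use (15) with $J=\mathbf Z$ and the smallest permitted $N$.

The likelihood ratio of $P'_t$ to $P_t$ is $1-\varepsilon+\varepsilon\mathbf 1(P_t=I)/p_*$. Its second moment is at most $1+\varepsilon^2/p_*$. Moreover, $\Xi\le CN$, and under the original law $\mathbb E\,\Xi\le N\tau(WDWD)$. The Cauchy–Schwarz inequality gives
$$(\iota'N/16)^2\le e^{N\varepsilon^2/p_*}\,\mathbb E\,\Xi^2\le CN^2e^{N\varepsilon^2/p_*}\,\tau(WDWD).$$
Since $N\varepsilon^2/p_*\le\frac\gamma2\log R+C_\gamma$, we get $\tau(WDWD)\ge c_\gamma R^{-\gamma/2}$ on $\mathcal D$. Now apply (12) and Lemma 3. ∎

### E. Proof of the Lower Bound in Theorem 4

The case $\mu=0$ is covered by Lemma 4. For $\mu<0$, it suffices to show that $\lambda(R)\le CR^{-c_1|\mu|}$ for large $R$. We do so by constructing an interference signal whose samples imitate an impulse.

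Let $\ell_0$ be the length of the shortest arc. Set $\eta=c_0|\mu|$, where $c_0=c_0(n,b,\ell_0)$ is small enough that
$$\eta\le\min\{|\mu|/(nb),\ \ell_0/8,\ 10^{-3}\}.$$
This is possible because $|\mu|\le n$.

**Step 1: an undersampled subspace.** Let $\mathcal E^-$ be zero within distance $2\eta$ of the arc endpoints, and equal to $\mathcal E$ elsewhere. The corresponding function $g^-$ is at most $g+2nb\eta/\pi$, so its minimum is negative. Let $L$ attain that minimum, and put $\mathcal F=\mathcal E^-\cap L$.

For this field, the bracket in (3) is at most $-g^-(U\cap L)\le-g^-(L)$, with equality at $U=L$. By (6), $P\mathcal H(\mathcal F)$ is therefore dense in $\mathcal K=\bigoplus_tP_tL$.

Choose a convolution operator $0\preceq\Psi\preceq I$ whose symbol is $C^\infty$ and has range $\mathcal F(\omega)$ almost everywhere. By the density just proved, its compression to $\mathcal K$ is injective.

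**Step 2: removing a few times makes the compression invertible.** Divide $\mathbf Z$ into blocks of length $N$. Declare the last $\lceil\sqrt N\rceil$ times of each block *bad*. Let $\mathcal K_j$ be the sum of the spaces $P_tL$ over the remaining times of block $j$. Let $\nu_j$ count the eigenvalues below $\zeta$ of the compression of $\Psi$ to $\mathcal K_j$.

Form weights $\widetilde W_J$ as in (4), using $\Psi$, $1/\zeta$ and the projections onto $P_tL$. Each counted eigenvalue contributes at least $1/2$ to the trace of the weight for its block. Monotonicity in $J$ gives $\mathbb E\nu_j\le2N\tau(\widetilde W)$. By injectivity, $\tau(\widetilde W)\to0$ as $\zeta\to0$. Fix $\zeta$ so that, for all large $N$,

$$\mathbb E\nu_j+\lceil\sqrt N\rceil\le\eta N/100.\tag{16}$$

Use orthonormal coordinates on $\mathcal K_j$, each supported at one time, and put $d=\dim\mathcal K_j\le nN$. In an orthonormal basis matrix for the low eigenspace, select $\nu_j$ rows of maximal determinant in modulus. By Cramer's rule, every other row is a combination of these with coefficients of modulus at most one. Hence every vector $y$ in that eigenspace has norm at least $\|y\|/d$ on the selected coordinates. Declare their times bad as well.

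Suppose $f\in\mathcal K_j$ vanishes at the bad times. Write $f=y+y'$, with $y$ in the low eigenspace and $y'$ orthogonal to it. Then $\|y\|\le d\|y'\|$, so
$$\langle f,\Psi f\rangle\ge\zeta\|f\|^2/(1+n^2N^2).$$
Different spaces $\mathcal K_j$ are at least $\sqrt N$ apart in time. Since the symbol is smooth, their interactions have total operator norm $O(N^{-3})$. Fix $N$ large. If $\mathcal B$ is the set of bad times, there is then a deterministic $\kappa>0$ such that

$$\langle f,\Psi f\rangle\ge\kappa\|f\|^2\qquad\text{for all }f\in\bigoplus_{t\notin\mathcal B}P_tL.\tag{17}$$

**Step 3: a multiplier that vanishes at the bad times.** Let $M$ be large, and put $r=\lceil\eta^2M\rceil$ and $K=\lfloor\eta M/e\rfloor$. Let $F$ consist of the nonzero integers in $[-M,M]$ that are bad or lie in $[-r,r]$. We bound the quantity $H$ of Lemma 1.

The interval $[-r,r]$ contributes at most $2r\log(2eM/r)\le K/8$. The bad times contribute at most
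$$Y=\sum_jh_j\big(\nu_j+\lceil\sqrt N\rceil\big),$$
where $h_j$ is the largest value of $\log(1+M/|t|)$ over the times $0<|t|\le M$ in block $j$. Riemann sums give $N\sum_jh_j\le3M$ and $N\sum_jh_j^2\le C'M$ for large $M$, with $C'$ absolute.

By (16), $\mathbb EY\le K/8$. By interlacing, changing one projection changes its $\nu_j$ by at most $n$. McDiarmid's inequality therefore gives

$$\mathbb P(H>K/2)\le\exp(-c'\eta^2M/n^2),\tag{18}$$

with $c'$ absolute. Outside this event, let $m$ be the multiplier of Lemma 1.

**Step 4: imitating an impulse.** Since $g^-(L)<0$, there is an arc on which $\mathcal E\cap L$ contains a unit vector $a$. Apply Lemma 1 with no prescribed zeros, bandwidth $\ell_0/4$ and radius $r$. Modulate the result to the centre of that arc and multiply it by $a$. This gives an $L$-valued sequence $\beta$ with
$$\beta_0=a,\qquad\|\beta\|^2\le CM,\qquad\sum_{|t|>r}\|\beta_t\|^2\le CMe^{-c_2r},$$
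where $c_2>0$ depends only on $\ell_0$.

For vectors in $L$, projection onto $P_tL$ agrees with $P_t$. Thus (17) provides $e\in\operatorname{range}\Psi$ such that
$$P_te_t=P_t\beta_t\quad(t\notin\mathcal B,\ |t|>r),\qquad\|e\|^2\le CM\exp(-c_2r).$$
Set $u=m(\beta-e)$. Then $u_0=a-e_0$, and $P_tu_t=0$ for $0<|t|\le M$. Lemma 1 gives
$$\|P(a\delta_0-u)\|^2\le CM\big(\exp(-c_2r)+\exp(-K)\big),\qquad\|u\|^2\le CM\exp(K).$$

The transform of $u$ lies in $\mathcal E(\omega)$ and vanishes within distance $\eta$ of the arc endpoints. Away from those endpoints, $\varphi$ is bounded below on its range. Hence $u=\Phi^{1/2}h$ with $\|h\|\le C\|u\|$. Combining (7), (18) and $W\preceq I$ yields
$$\lambda(R)\le\mathbb E\,a^*W_{00}a\le\exp(-c'\eta^2M/n^2)+CM\Big(\exp(-c_2\eta^2M)+\exp(-K)+\frac{\exp(K)}R\Big).$$

Take $M=\lfloor\eta^{-1}\log R\rfloor$, so that $\exp(K)$ is of order $R^{1/e}$. Then $\lambda(R)\le CR^{-c_3\eta}$, with $c_3>0$ depending only on $n$ and $\ell_0$. Since $\eta=c_0|\mu|$, Lemma 4 completes the proof. ∎
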